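# Exact Representation of Reverse Convex Sets by Several Linear Multiplicative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which constraints can be rewritten exactly, using bounded auxiliary variables, as linear constraints and finitely many constraints $\xi\eta\le1$ on nonnegative affine functions. Consider a polynomial inequality along a connected nonsingular piece of its boundary. If the Gaussian curvature vanishes nowhere on the piece, a rewriting exists near each of its points if and only if the whole analytic continuation of the piece lies on the excluded side of every tangent hyperplane. For plane curves other than lines we remove the curvature assumption: the only further condition is that every order of contact with a tangent line be a power of two. Thus $x_2\le x_1^6$ can be rewritten over $1\le x_1\le2$ but not over $0\le x_1\le1$, and $x_2\le x_1^3$ over neither. We also rewrite an upper bound on a product of $k$ nonnegative affine functions over a polytope with $O(k\log k)$ two-factor constraints.

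**Key words:** Global optimization, reverse convex program, linear multiplicative constraint, extended formulation, analytic continuation.

## 1. Introduction

The scope of an algorithm includes every problem that can be brought into its input format by adding variables. For several formats this scope is well studied. The bounded sets described by mixed 0-1 linear programs are the finite unions of polytopes (Jeroslow-Lowe [8]). Smooth, positively curved semialgebraic convex bodies are described by semidefinite programs (Helton-Nie [5]), and even by second-order cone programs (Scheiderer [17]).

Kuno-Konno-Irie [9] gave an algorithm for linear programs with $p$ additional constraints, each bounding a product of two nonnegative affine functions by one. This looks like a narrow class of reverse convex programs; products of more factors, for example, were handled by a separate algorithm [10]. Related constraint systems have been studied for their complexity. Bodirsky-Jonsson-von Oertzen [3] proved NP-hardness for a wide family of nonconvex constraints. Miltzow-Schmiermann [14] proved completeness for the existential theory of the reals when both $\xi\eta\le1$ and $\xi\eta\ge1$ are available. We know of no work that asks which *sets* the constraints of [9] describe.

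We study that question here. The answer is not determined by local convexity: it depends on parts of the boundary surface that may lie far outside the region being modelled. We obtain a necessary and sufficient condition for nonsingular algebraic boundaries of nonzero Gaussian curvature in any dimension (Theorem 4.2), and for all nonsingular algebraic boundaries in the plane (Theorem 4.3). We also show that a constraint with $k$ factors needs only $O(k\log k)$ constraints with two factors, whatever the underlying polytope (Theorem 5.1). As a by-product, we sharpen Scheiderer's theorem on convex bodies (Theorem 6.1).

Section 2 defines representability and represents the parabola. Section 3 derives two necessary conditions, and Section 4 proves the converses. Section 5 treats products of several factors and gives a numerical example. Section 6 discusses the convex case.

## 2. Representable Sets

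The problem of [9] is

$$[\mathrm P]\quad\left|\begin{array}{ll}\text{minimize}& c^{\mathrm T}y\\ \text{subject to}& y\in X,\quad \xi_j(y)\eta_j(y)\le1,\quad j=1,\dots,p,\end{array}\right.$$

where $X$ is a polytope and the affine functions $\xi_j,\eta_j$ are nonnegative on $X$. All data are real.

A set is *$p$-representable* if it is an affine image of the feasible set of some such problem. It is *$p$-representable at $a$* if it agrees with a $p$-representable set in a neighborhood of $a$. We omit $p$ when its value does not matter.

Affine images and intersections with polyhedra preserve $p$-representability, and $p$ adds under Cartesian products. Hence $p$ adds under intersections, and representability at a point passes to affine preimages. Unions are handled by placing points on a conic, a device also found in Matsui [13].

**Lemma 2.1.** *A finite union of $p$-representable sets is $(p+1)$-representable. If $G$ is representable at every point of a polytope $X$, then $G\cap X$ is representable; if $p$ constraints suffice at every point, then $p+1$ suffice for $G\cap X$.*

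*Proof:* Taking affine images, we may assume that the polytopes $X_1,X_2,\dots$ of the given representations lie in the common space of $(x,\xi,\eta)$. Form the convex hull of the sets $X_i\times\{(i,1/i)\}$, and require the product of the last two coordinates to be at most one. By strict convexity of $1/t$, exactly the sets $X_i\times\{(i,1/i)\}$ remain. For the second assertion, cover $X$ by finitely many small boxes. □

The question is therefore local. For a smooth function $h$ and a point $s$ with $h(s)=0$ and $\nabla h(s)\ne0$, write

$$\ell_s(x)=\nabla h(s)^{\mathrm T}(x-s).$$

We also write

$$b(u)=u+1/u-2=(u-1)^2/u.$$

All our constructions use the next lemma. It is related to the observation of Ueing [19] that a local minimum of a reverse convex program can be found by reversing its active constraints (see also [6]).

**Lemma 2.2.** *Let $h(a)=0$ and $\nabla h(a)\neq0$. Let an affine map $\varphi$ send a smooth submanifold $Y$ diffeomorphically onto a neighborhood of $a=\varphi(y^0)$ in $\{h=0\}$, where $y^0\in Y$. Let $g_1,\dots,g_q$ be smooth functions vanishing on $Y$ such that*

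*(i) the vectors $\nabla g_j(y^0)$ span the normal space of $Y$;*

*(ii) $\nabla(h\circ\varphi)(y^0)=\sum_j\lambda_j^0\nabla g_j(y^0)$ with every $\lambda_j^0>0$.*

*If $\{g_1\le0,\dots,g_q\le0\}$ is $p$-representable at $y^0$, then $\{h\le0\}$ is $p$-representable at $a$.*

*Proof:* By (i), some of the $g_j$ form part of a coordinate system in which $Y$ is their common zero set. The function $h\circ\varphi-\sum\lambda_j^0g_j$ vanishes on $Y$ and has zero gradient at $y^0$. By Hadamard's lemma, it is a combination of those $g_j$ with smooth coefficients vanishing at $y^0$. Hence, near $y^0$,

$$h(\varphi(y))=\sum_j\lambda_j(y)g_j(y),\qquad\lambda_j(y)>0.\tag{2.1}$$

Let $T$ be the set where all $g_j\le0$ in a small box around $y^0$. Then $\varphi(T)$ lies in $\{h\le0\}$ and contains a neighborhood of $a$ in $\{h=0\}$. For small $\delta>0$, the $p$-representable set $\varphi(T)-[0,\delta]\nabla h(a)$ agrees with $\{h\le0\}$ near $a$. □

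**Lemma 2.3.** *The set $\{x_2\le x_1^2\}$ is $8$-representable at every point. Consequently, $\{g\le0\}$ is representable at every point whenever $g$ is a concave quadratic function.*

*Proof:* Affine automorphisms act transitively on the parabola, so it suffices to treat the origin. Put

$$q_0=1+3t^2,\qquad q_\pm=1\pm t+2t^2,\qquad q=q_0q_+q_-=1+6t^2+13t^4+12t^6.$$

Consider the eight positive functions $\xi_j(t)$ of Table 2.1. Each satisfies $\xi_j(0)=1$ and $b(\xi_j)=t^2R_j/q$ for the polynomial $R_j$ shown.

Table 2.1. Eight factors for the parabola.

| $\xi_j$ | coefficients of $1,t,\dots,t^6$ in $R_j$ | $\lambda^0_j$ |
|---|---|---|
| $q_0$ | $0,\ 0,\ 9,\ 0,\ 27,\ 0,\ 36$ | $26/3$ |
| $q_+/q_-$ | $4,\ 0,\ 12,\ 0,\ 0,\ 0,\ 0$ | $1$ |
| $q_\pm$ | $1,\ \pm3,\ 5,\ \pm13,\ 14,\ \pm12,\ 24$ | $1$ |
| $q_\pm/q_0$ | $1,\ \mp3,\ 5,\ \mp5,\ 2,\ 0,\ 0$ | $2$ |
| $q_0q_\pm/q_\mp$ | $4,\ \pm12,\ 21,\ \pm42,\ 45,\ \pm36,\ 36$ | $10$ |

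We have $\sum\lambda_j^0R_j=90q$, that is,

$$\sum_j\lambda_j^0\,b(\xi_j)=90t^2.\tag{2.2}$$

The even parts of rows 1, 2, 4, 5 are linearly independent, as are the odd parts of rows 3, 4, 5. So the $R_j$ span the polynomials of degree at most six.

Let $Y$ be the curve $y(t)=(t/q,\dots,t^8/q)$ near $t=0$. Restriction to $Y$ identifies the affine functions on $\mathbb R^8$ with the functions $R/q$, $\deg R\le8$. In particular $t$, $t^2$, $\xi_j$ and $\eta_j=1/\xi_j$ become affine functions of $y$.

Take $\varphi=(t,t^2)$, $h=x_2-x_1^2$ and $g_j=\xi_j\eta_j-1$. The linearization of $g_j$ at $y=0$ restricts to $b(\xi_j)$, and the normal space of $Y$ corresponds to the functions $R/q$ with $t^2\mid R$. Thus (i) holds, and (2.2) gives (ii).

Finally, a concave quadratic constraint has the form $L_0\le\sum L_i^2$ with affine $L_i$. It is equivalent to the solvability of $L_0\le\sum u_i$, $u_i\le L_i^2$. □

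## 3. Necessary Conditions

The following identity is a reverse convex counterpart of the slack factorizations of Gouveia-Parrilo-Thomas [4].

**Lemma 3.1.** *Let $S=\varphi(\Phi)$, where $\Phi$ is the feasible set of [P] and $\varphi$ is affine. Suppose $S$ agrees with $\{h\le0\}$ near each point of a set $U\subset\{h=0,\nabla h\ne0\}$. Let $\sigma:U\to\Phi$ satisfy $\varphi\circ\sigma=\mathrm{id}$, with the same constraints active at every $\sigma(s)$. Write $\xi_j(s)$ for $\xi_j(\sigma(s))$, and let $J$ index the active multiplicative constraints. Then there are $\lambda_j(s)\ge0$ with*

$$\ell_s(t)=\sum_{j\in J}\lambda_j(s)\,b\big(\xi_j(t)/\xi_j(s)\big),\qquad s,t\in U.\tag{3.1}$$

*Proof:* For $j\in J$, the linearized constraint at $\sigma(s)$ is

$$\xi_j(y)/\xi_j(s)+\xi_j(s)\eta_j(y)-2\le0.\tag{3.2}$$

On $X$ it implies $\xi_j\eta_j\le1$, by the arithmetic-geometric mean inequality. So every direction satisfying the linearized active constraints is a feasible direction of $\Phi$, and $\ell_s\circ\varphi$ cannot increase along it.

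By Farkas' lemma, $\ell_s\circ\varphi$ is a nonnegative combination of the left sides of (3.2) and of the active linear constraint functions. Evaluating at $\sigma(t)$ gives (3.1). □

### 3.1. Analytic Continuation of the Boundary

Let $h$ be a polynomial on $\mathbb R^d$, $d\ge2$, and let $M$ be a nonempty connected, relatively open subset of $\{h=0,\nabla h\ne0\}$. We call $M$ a *boundary piece* of $h$.

Its *continuation* $\widehat M$ is the union of all real analytic arcs $\gamma:I\to\mathbb R^d$ that map some open subinterval of the interval $I$ into $M$ (compare Kurdyka [11]). For an arc of a hyperbola, for instance, $\widehat M$ is one branch. Our condition is

$$[\mathrm S]\qquad \ell_s(x)\ge0\quad\text{for all }s\in M,\ x\in\widehat M.$$

The Zariski closure $V$ of $M$ is irreducible, and nonsingular along $M$. By Hironaka [7], there is a projective morphism $\rho:\widetilde V\to V$ over $\mathbb R$ from a nonsingular variety, which is an isomorphism over the nonsingular locus of $V$. Let $N_M$ be the connected component of $\widetilde V(\mathbb R)$ containing $\rho^{-1}(M)$. It is a Nash manifold; as usual, *Nash* means analytic and semialgebraic.

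**Lemma 3.2.** $\widehat M=\rho(N_M)$.

*Proof:* An arc as above lies in $V$ and meets the singular locus at a discrete set of parameters. Its lift to $\widetilde V$ is meromorphic at these parameters, and so extends analytically because $\rho$ is projective. The lift is connected and therefore lies in $N_M$.

Conversely, each point of the connected analytic manifold $N_M$ is joined to the open subset $\rho^{-1}(M)$ by an analytic arc. □

We now extend (3.1) to the Zariski closure of a local section, as Scheiderer [16] does for semidefinite lifts, and count preimages.

**Lemma 3.3.** *If $\{h\le0\}$ is representable at every point of $M$, then [S] holds.*

*Proof:* By semialgebraic selection and stratification [2], every nonempty open subset of $M$ contains a nonempty connected open set $U$ on which Lemma 3.1 applies with a Nash map $\sigma$. Choose the multipliers semialgebraically. After shrinking $U$ and $J$, we may assume that they are all positive. By continuity in $s$, it suffices to prove $\ell_s\ge0$ on $\widehat M$ for $s\in U$.

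Let $Z$ be the Zariski closure of the graph $\{(t,(\xi_j(t),1/\xi_j(t))_{j\in J}):t\in U\}$. It is irreducible of dimension $d-1$. Its points $(x,\xi,\eta)$ satisfy $\xi_j\eta_j=1$ and, for each $s\in U$,

$$\ell_s(x)=\sum_{j\in J}\lambda_j(s)\,b\big(\xi_j/\xi_j(s)\big).\tag{3.3}$$

Let $Z^+$ consist of the real points with all $\xi_j>0$. It is open and closed in $Z(\mathbb R)$. On $(0,\infty)$, the function $b$ is nonnegative, proper, and zero only at $1$. So (3.3) shows that the projection $Z^+\to\mathbb R^d$ is proper, and that each $s\in U$ has exactly one preimage.

By [7], choose a proper birational morphism $\widetilde Z\to Z$ with $\widetilde Z$ nonsingular, such that the projection lifts to a morphism $\psi:\widetilde Z\to\widetilde V$. The real points $\widetilde Z^+$ over $Z^+$ form a $(d-1)$-manifold without boundary, and $\psi:\widetilde Z^+\to\widetilde V(\mathbb R)$ is proper.

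A generic point of $\rho^{-1}(U)$ is a regular value with exactly one preimage in $\widetilde Z^+$. Hence this map has degree one modulo two over the connected manifold $N_M$, and its image contains $N_M$. By Lemma 3.2, every $x\in\widehat M$ comes from a point of $Z^+$, where (3.3) gives $\ell_s(x)\ge0$. □

### 3.2. Order of Contact

Powers of two are familiar from error bounds for conic systems [18]. Here they arise as exact orders of contact.

**Lemma 3.4.** *Let $f$ be smooth and semialgebraic on $(0,\delta)$, with $f(t)\sim ct^m$ as $t\to0$, where $c>0$ and $m>1$. Suppose a single representable set agrees with $\{x_2\le f(x_1)\}$ near every point $(t,f(t))$, $0<t<\delta$. Then $m\in\{2,4,8,\dots\}$.*

*Proof:* We may assume $c=1$. After decreasing $\delta$, Lemma 3.1 applies with a semialgebraic $\sigma$ and gives

$$f(t)-f(s)-f'(s)(t-s)=\sum_{j\in J}\lambda_j(s)\,b\big(\xi_j(t)/\xi_j(s)\big),\qquad 0<s,t<\delta.$$

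Both $\xi_j$ and $1/\xi_j$ are bounded, since $X$ is bounded. Discard the $\xi_j$ that are constant near $0$. The others have Puiseux expansions

$$\xi_j(t)=\xi_j(0)\big(1+c_jt^{\alpha_j}+o(t^{\alpha_j})\big),\qquad c_j\ne0,\quad\alpha_j>0.$$

Put $t=\tau s$, divide by $s^m$, and let $s\to0$. The case $\tau=2$ shows that the nonnegative numbers $\lambda_j(s)c_j^2s^{2\alpha_j-m}$ stay bounded. Passing to a subsequence and collecting equal exponents, we obtain a finite set $A\subset(0,\infty)$ and numbers $\kappa_\alpha>0$ with

$$\tau^m-m\tau+m-1=\sum_{\alpha\in A}\kappa_\alpha(\tau^\alpha-1)^2,\qquad\tau>0.$$

The largest element of $A$ is $m/2$. Let $\beta$ be the smallest element of $A$ of the form $m/2^e$ with $e\ge1$. Since $\beta/2\notin A$, the coefficient of $\tau^\beta$ on the right is $-2\kappa_\beta<0$. Therefore $\beta=1$ and $m=2^e$. □

## 4. Characterization of Representable Boundaries

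### 4.1. Construction of the Auxiliary Variables

We use four known results.

**(A)** (Artin-Mazur [2, Theorem 8.4.4].) A connected Nash manifold carrying a Nash map $\pi$ is Nash diffeomorphic to an open subset of a nonsingular real algebraic set, in such a way that $\pi$ becomes polynomial.

**(B)** (Mostowski [2, Section 2.7].) For two disjoint closed semialgebraic subsets of a Euclidean space, some function is positive on one and negative on the other, and is built from polynomials by ring operations and square roots of everywhere positive functions.

**(C)** (Krivine-Stengle [2, Section 4.4].) If a polynomial $f$ is positive on a set given by polynomial equations and inequalities $g_i\ge0$, then $\tau f=1+\tau'$ on that set. Here $\tau,\tau'$ are sums of terms of the form (square) × (product of some $g_i$).

**(D)** (Scheiderer, Marshall; see [12, Theorem 9.5.3].) Let $Z$ be an algebraic subset of a sphere and $K=\{z\in Z:g_i(z)\ge0\text{ for all }i\}$. Let a polynomial $f$ be positive on $K$ except for one zero. Suppose this zero is a nonsingular point of $Z$ at which all $g_i>0$ and $f|_Z$ has positive definite Hessian. Then $f=\sigma_*+\sum\sigma_ig_i$ on $Z$, where $\sigma_*$ and the $\sigma_i$ are sums of squares of polynomials.

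**Lemma 4.1.** *Let $h$ be smooth near $a\in\mathbb R^d$, with $h(a)=0$ and $\nabla h(a)\ne0$. Let $N$ be a connected Nash manifold, and let $\pi:N\to\mathbb R^d$ be a proper Nash map sending a neighborhood of $t^0$ diffeomorphically onto a neighborhood of $a=\pi(t^0)$ in $\{h=0\}$. Suppose that $F=\ell_a\circ\pi$ satisfies*

$$F>0\ \text{ on }N\setminus\{t^0\},\qquad\|\pi\|\le C(1+F)\ \text{ on }N\tag{4.1}$$

*for some constant $C$, and has positive definite Hessian at $t^0$. Then $\{h\le0\}$ is representable at $a$.*

*Proof:* We shall write $F$ as $\|y\|^2$ plus positive multiples of terms $b(w_i)$, where the functions $y$ satisfy enough quadratic relations to determine the tangent space. Call a system of equations *regular* if the kernel of its Jacobian at the point corresponding to $t^0$ is the tangent space of $N$.

*Step 1: positive coordinates.* By (A), we may take $N$ open in a nonsingular algebraic set, with $\pi$ polynomial. Since $\pi$ is proper, $N$ is also closed. Apply (B) to $N$ and the rest of the algebraic set. Adjoin the separating function and all square roots occurring in it as new coordinates. Replace each original coordinate $x$ by $u=x+\sqrt{1+x^2}$, so that $x=(u-1/u)/2$.

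Now $N$ is the set of all positive solutions $(u_1,\dots,u_n)$ of a regular system of Laurent polynomial equations, and $\pi$ is a Laurent polynomial map.

Adjoin also $r=1/(1+F)$. By (4.1), $F$ is proper. Semialgebraic functions of one variable grow at most polynomially, so $r^m(u_i+1/u_i)$ is bounded on $N$ for some integer $m\ge1$ and all $i$. Put

$$v_i=(r^mu_i)^{1/(4nm)}\quad(i=1,\dots,n),\qquad v_0=\sqrt r/(v_1\cdots v_n).$$

For $i\ge1$, $v_i$ is bounded above, and is at least a positive multiple of $r^{1/(2n)}$. So $v_0$ is bounded too.

The change from $(r,u)$ to $v$ is a diffeomorphism of positive orthants. Both $r=(v_0\cdots v_n)^2$ and the $u_i$ are Laurent monomials in $v_0^2,\dots,v_n^2$.

*Step 2: a sphere.* By (4.1), $r\pi$ is bounded. Choose $R$ so that $f=R-\|v\|^2-\|r\pi\|^2$ is positive on $N$. Apply (C) in the variables $v_i^{\pm2}$, with the inequalities $v_i^2\ge0$. The resulting $\tau,\tau'$ are sums of squares of Laurent polynomials in $v$, and $\tau>0$ on $N$. Hence

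$$f=\tau(1+\tau')/\tau^2=\|q/\tau\|^2$$

for a vector $q$ of Laurent polynomials. The map $z=(v,r\pi,q/\tau)$ therefore embeds $N$ in the sphere $\|z\|^2=R$. Let $z^0=z(t^0)$.

Take the equation of this sphere, the equations of $N$, and the equations expressing the remaining coordinates through $v$. Clear denominators, which are products of monomials in $v$ and $\tau$. This gives a regular system defining an algebraic set $Z$ whose points with $v>0$ are exactly $z(N)$. At every other point of $K=Z\cap\{v\ge0\}$ we have $r=0$.

Thus the polynomial $1-r$ equals $rF$ on $z(N)$ and $1$ on the rest of $K$. Since $K$ is compact, (D) applies to

$$1-r-\delta\|z-z^0\|^2(1+v_0+\dots+v_n)$$

for small $\delta>0$. Dividing the resulting identity by $r$, we get

$$F=\sum_{i\in\{*,0,\dots,n\}}\frac{\delta\|z-z^0\|^2+\sigma_i}{\gamma_i}\quad\text{on }N,\tag{4.2}$$

where $\gamma_*=r$ and $\gamma_i=r/v_i$ are monomials in $v$. Since $F(t^0)=0$, every polynomial squared in a $\sigma_i$ vanishes at $z^0$.

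*Step 3: a positive definite form.* Put $w_i=\sqrt{\gamma_i/\gamma_i(z^0)}$; in particular $w_*=v_0\cdots v_n$. Choose $D\ge2n+2$ exceeding the degrees of the $\sigma_i$ and of the equations of $Z$. Let $\mathcal P$ be the polynomials in $z$ of degree at most $D$, and $\mathcal P_0$ those vanishing at $z^0$. On the sphere,

$$\|z-z^0\|^2=\frac1D\sum_{l=0}^{D-1}\big(\|z\|^2/R\big)^l\,\|z-z^0\|^2 .$$

The right side is a sum of squares of polynomials that span $\mathcal P_0$. So each numerator in (4.2) has a positive definite Gram matrix on $\mathcal P_0$, and we can split off a small multiple of the square of $w_i^2-1\in\mathcal P_0$. Now

$$(w^2-1)^2/w^2=(w-1)^2+(1/w-1)^2+2b(w).$$

For some $\kappa>0$ it follows that

$$F=\sum_i\Big[\sum_j(f_{ij}/w_i)^2+\kappa(w_i-1)^2+\kappa(1/w_i-1)^2+2\kappa\, b(w_i)\Big],$$

where for each $i$ the $f_{ij}$ span $\mathcal P_0$. We abbreviate this as

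$$F=\|y\|^2+2\kappa\sum_ib(w_i).\tag{4.3}$$

The space of functions $W=\sum_i\mathcal P/w_i$ contains $1=w_*/w_*$ and all $w_i^{\pm1}$. The components of $y$ vanish at $t^0$ and, together with $1$, span $W$.

*Step 4: the tangent space.* Let $Y$ be the image under $(\pi,y)$ of a small neighborhood of $t^0$. Let $\mathcal Q$ be the space of functions of the form (affine in $x$) + (quadratic in $y$) that vanish on $(\pi,y)(N)$. We claim that their gradients at $(a,0)$ span the normal space of $Y$.

Let $(\dot x,\dot y)$ be orthogonal to all these gradients. For polynomials $P$ of degree at most two, set $\partial(P(y))=\nabla P(0)^{\mathrm T}\dot y$. This is a well-defined linear functional on the span $W^2$ of products of two elements of $W$. It obeys the product rule at $t^0$ for two factors in $W$. The components of $\pi=(r\pi/w_*)(1/w_*)$ lie in $W^2$, and the corresponding members of $\mathcal Q$ give $\partial\pi=\dot x$.

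The space $W$ contains all polynomials in $z$ of degree at most $D-n-1$, and $2(D-n-1)\ge D$. The product rule therefore gives

$$\partial P=\nabla P(z^0)^{\mathrm T}\partial z\qquad\text{for all }P\in\mathcal P.$$

Applied to the regular equations of $Z$, this shows that $\partial$ agrees on $\mathcal P$ with the derivative along a tangent vector of $N$. The relations $w_i\cdot w_i\in\mathcal P$ and $(P/w_i)\cdot w_i=P$ extend the agreement to $W$, and then to $W^2$. So $(\dot x,\dot y)$ is tangent to $Y$, as claimed.

*Step 5: the constraints.* Let $\xi_i(y),\eta_i(y)$ be affine functions equal to $w_i,1/w_i$ on $N$. By (4.3),

$$g(x,y)=\ell_a(x)-\|y\|^2-2\kappa\sum_i\big(\xi_i(y)+\eta_i(y)-2\big)$$

belongs to $\mathcal Q$. Let $Q_1,Q_2,\dots$ be a basis of $\mathcal Q$. For small $\varepsilon>0$, all functions $g\pm\varepsilon Q_l$ are concave. Consider the system

$$g\pm\varepsilon Q_l\le0\ \text{ for all }l,\qquad\xi_i\eta_i-1\le0\ \text{ for all }i.\tag{4.4}$$

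It is representable at $(a,0)$ by Lemma 2.3, and it holds with equality on $(\pi,y)(N)$. Step 4 gives condition (i) of Lemma 2.2. At $(a,0)$ we have $\nabla\ell_a=\nabla g+2\kappa\sum\nabla(\xi_i\eta_i)$, and $g$ is the average of the functions $g\pm\varepsilon Q_l$. This gives (ii). □

### 4.2. Main Theorems

**Theorem 4.2.** *Let $M$ be a boundary piece of a polynomial $h$ on $\mathbb R^d$, with nowhere vanishing Gaussian curvature. Then $\{h\le0\}$ is representable at every point of $M$ if and only if [S] holds.*

*Proof:* Necessity is Lemma 3.3. Assume [S], fix $a\in M$, and take $N=N_M$ and $\pi=\rho$ in Lemma 4.1. The point $a$ has a single preimage $t^0$. The function $F$ is nonnegative and has nonsingular Hessian at $t^0$, so this Hessian is positive definite.

The unit normal $\nu=\nabla h/\|\nabla h\|$ maps a neighborhood of $a$ in $M$ diffeomorphically onto a neighborhood of $\nu(a)$ in the unit sphere. By [S], the linear functions $\nu(s)^{\mathrm T}x$ are uniformly bounded below on $\widehat M$ for $s$ near $a$. This gives $\|x\|\le C(1+\ell_a(x))$ on $\widehat M$.

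If $x\in\widehat M$ and $\ell_a(x)=0$, then $s\mapsto\nu(s)^{\mathrm T}(x-s)$ has a minimum at $a$. Differentiating shows that $x-a$ is orthogonal to the tangent space at $a$. It is also orthogonal to $\nu(a)$, so $x=a$. Thus (4.1) holds. □

In the plane, straight boundaries are trivially representable. For any other boundary piece and any $a\in M$, choose affine coordinates with $a=0$ and $\ell_a=x_2$. Near $a$, the constraint becomes $x_2\le f(x_1)$ with $f$ analytic and not identically zero. The *order of contact* at $a$ is the order of vanishing of $f$ at $0$.

**Theorem 4.3.** *Let $M$ be a boundary piece of a polynomial $h$ on $\mathbb R^2$, not contained in a line. Then $\{h\le0\}$ is representable at every point of $M$ if and only if [S] holds and the order of contact at every point of $M$ is a power of two.*

*Proof:* Condition [S] is necessary by Lemma 3.3. It makes the leading coefficient of $f$ positive, so Lemma 3.4 gives the condition on the order.

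Conversely, let $f$ have order $2^e$. By [S], every $x\in\widehat M$ satisfies $x_2\ge0$ and

$$x_2\ge f(s)+f'(s)(x_1-s)$$

for all small $s$. One positive and one negative value of $s$ give $\|x\|\le C(1+x_2)$. If $x_2=0$, then $x_1<s$ for all small $s>0$ and $x_1>s$ for all small $s<0$, so $x=0$. Hence $N=N_M$ and $\pi=\rho=(\pi_1,F)$ satisfy all hypotheses of Lemma 4.1 except possibly the one on the Hessian.

We show by induction on $e$ that these hypotheses suffice for any such $N,\pi,f$. The case $e=1$ is Lemma 4.1. For $e\ge2$, put

$$\widetilde F=\sqrt{F^2+2F},\qquad\widetilde f=\sqrt{f^2+2f}.$$

These functions are Nash, because the only zero of $F$ has order divisible by four. Their order is $2^{e-1}$. Since $\widetilde F\ge F$, the map $(\pi_1,\widetilde F)$ is proper and satisfies (4.1). By induction, $\{(x_1,u):u\le\widetilde f(x_1)\}$ is representable at the origin.

For small $\delta>0$ and $x$ near $0$, the inequality $x_2\le f(x_1)$ holds if and only if some $u\in[0,\delta]$ satisfies

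$$u\le\widetilde f(x_1),\qquad(1+x_2-u)(1+x_2+u)\le1,$$

because $1+\widetilde f^{\,2}=(1+f)^2$. □

### 4.3. Power Functions and Cones

**Corollary 4.4.** *Let $\alpha=i/j>1$ be a fraction in lowest terms.*

*(a) $\{1\le x_1\le2,\ 0\le x_2\le x_1^\alpha\}$ is representable if and only if $i$ is even.*

*(b) $\{0\le x_1\le1,\ 0\le x_2\le x_1^\alpha\}$ is representable if and only if $\alpha\in\{2,4,8,\dots\}$.*

*Proof:* Every open arc of $x_2^j=x_1^i$ in the positive quadrant has continuation $\{(t^j,t^i):t\in\mathbb R\}$. For even $i$ this is the graph of the convex function $|x_1|^\alpha$, so [S] holds. For odd $i$, [S] fails as $t\to-\infty$. Theorem 4.2 and Lemma 2.1 give (a). Part (b) follows from Lemma 3.4, Theorem 4.3 and Lemma 2.1. □

**Remark.** The constant right-hand side in [P] is a real restriction. The set $\{x_1x_2\le x_3^2\}$ is representable at no boundary point in the positive orthant. Indeed, $\widehat M$ contains $-x$ for each $x\in M$, and the linear function $\ell_s$ does not vanish identically on $M$. □

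## 5. Products of Several Factors

The experiments in [9] identify $p$ as the dominant size parameter of [P]. For a product of $k$ factors we can determine the least $p$ up to a logarithmic factor. The construction uses geometric means, as do the conic formulations in [1] and the mediated sets of Reznick [15]. Those formulations cannot simply be reversed, because a single reversed cone is already excluded by the preceding remark.

### 5.1. Number of Multiplicative Constraints

**Theorem 5.1.** *Let $L_1,\dots,L_k$, $k\ge2$, be affine functions that are nonnegative on a polytope $X$, and let $e=\lceil\log_2k\rceil$. Then*

$$\{x\in X:L_1(x)\cdots L_k(x)\le1\}$$

*is $p$-representable with $p\le32\cdot2^e(e+1)$. For $X=[1/2,2]^k$ and $L_i=x_i$, every representation has $p\ge k-1$.*

*Proof:* For the lower bound, take (3.1) with a Nash section $\sigma$ on an open part of the boundary. At $t=s$, the Hessian of the left side has rank $k-1$, while each term on the right contributes rank at most one.

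For the upper bound, add constant factors so that $k=2^e$. By Lemma 2.1 and diagonal scaling, it suffices to represent $\{x_1\cdots x_k\le1\}$ at $(1,\dots,1)$.

Take the complete binary tree with leaves $1,\dots,k$. For a vertex $A$ of depth $j\ge1$, let $x_A$ be the product of the variables at or below it. Introduce variables

$$y(A,l)\quad(e-j\le l\le2e),\qquad\bar y(A,l)\quad(e+j\le l\le2e),$$

with intended values $x_A^{1/2^l}$ and $x_A^{-1/2^l}$. We call $l$ the *level*, and identify $y(i,0)$ with $x_i$. Let $Y$ be the manifold of intended values over the positive solutions of $x_1\cdots x_k=1$.

On $Y$, each variable $u$ of level $l\ge1$ is the geometric mean of two operands $u',u''$. Each operand is a variable of level $l-1$ or the constant $1$:

- For the first $y$-variable of a non-leaf $A$, they are $y(A',l-1)$ and $y(A'',l-1)$, where $A',A''$ are the children of $A$.
- For the first $\bar y$-variable of $A$, they are $\bar y(P,l-1)$ and $y(B,l-1)$, where $P$ is the parent and $B$ the sibling of $A$. If $P$ is the root, the first operand is $1$.
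- Otherwise they are the preceding variable of the same sequence and $1$.

Write $[u']$ for the variable following $u'$ in its sequence, with $[1]=1$. Its intended value is $\sqrt{u'}$. Impose

$$u'+u''-2u\le\big([u']-[u'']\big)^2\ \text{ for each }u,\qquad y(A,2e)\,\bar y(A,2e)\le1\ \text{ for each }A.\tag{5.1}$$

These constraints hold with equality on $Y$.

To apply Lemma 2.2 at the all-ones point, let $\Lambda$ be a direction, with the convention $\Lambda(1)=0$, such that

$$\Lambda(u')+\Lambda(u'')\ge2\Lambda(u),\qquad\Lambda(y(A,2e))+\Lambda(\bar y(A,2e))\ge0,\qquad\sum_i\Lambda(x_i)\le0\tag{5.2}$$

for all $u$ and $A$. We claim that $\Lambda$ is tangent to $Y$.

Tangent vectors satisfy (5.2) with equality. Subtracting one, we may assume that all $\Lambda(x_i)$ are equal, and hence nonpositive. Induction on the level gives $\Lambda\le0$ on every variable. The second group of inequalities then gives $\Lambda=0$ at level $2e$. Going back along each sequence with $\Lambda(u')\ge2\Lambda([u'])$, we get $\Lambda=0$. This proves the claim.

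If $\Lambda$ is orthogonal to all constraint gradients, then $\Lambda$ or $-\Lambda$ satisfies (5.2), so (i) holds. The claim also shows that no solution of (5.2) has a strict inequality. By Stiemke's theorem of the alternative, (ii) holds.

There are $2k-2$ vertices $A$, each with $2e+2$ variables. By Lemmas 2.3 and 2.1, the total number of multiplicative constraints is at most

$$8\big[(2k-2)(2e+2)-k\big]+(2k-2)+1\le32k(e+1).\qquad\square$$

### 5.2. Numerical Example

For three factors, a smaller system of the same kind can be checked by hand. Let $x\in[0.81,1.21]^3$. Then $x_1x_2x_3\le1$ if and only if some $w\in[0.9,1.1]^3$ and $\eta\in[0,2]^3$ satisfy

$$x_l\le w_l^2,\qquad x_i+x_j-2\eta_l\le(w_i-w_j)^2,\qquad w_l\eta_l\le1\tag{5.3}$$

whenever $\{i,j,l\}=\{1,2,3\}$. The six quadratic constraints are covered by Lemmas 2.3 and 2.1.

If $x_1x_2x_3\le1$, take $w_l=\sqrt{x_l}$ and $\eta_l=w_iw_j$.

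Conversely, assume (5.3). Put $\theta_l=1-x_l/w_l^2\ge0$, numbered so that $\theta_3$ is largest. Let $\theta=(\theta_1+\theta_2)/2$ and $\omega=w_1w_2w_3<4/3$. Then

$$x_1x_2x_3\le\omega^2(1-\theta)^3.$$

If $\theta\ge1/5$, the right side is less than one. Suppose $\theta<1/5$. All ratios $w_i/w_j$ are below $5/4$, so (5.3) gives $\eta_3\ge w_1w_2(1-5\theta/4)$, and hence $\omega(1-5\theta/4)\le1$. Since $(1-\theta)^3\le(1-5\theta/4)^2$ in this range, again $x_1x_2x_3\le1$.

## 6. Concluding Remark

Our construction also has a consequence for convex programming. Scheiderer [17, Theorem 1.2] showed that a compact convex body with Nash boundary of positive curvature is the projection of a set given by $2\times2$ linear matrix inequalities. We can require every nonlinear block to have constant off-diagonal entries.

**Theorem 6.1.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a compact convex body whose boundary is a Nash manifold with nowhere vanishing Gaussian curvature. Then $K$ is an affine image of a set*

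$$\{y\in X:\xi_j(y)\eta_j(y)\ge1,\ j=1,\dots,p\},$$

*where $X$ is a polytope on which the affine functions $\xi_j,\eta_j$ are nonnegative.*

*Proof:* Differentiate (2.1) at the point of $Y$ over $s$. For $s$ near $a$, this expresses $\ell_s\circ\varphi$ as a positive combination of the linearizations of the $g_j$. If $g_j$ is concave, or equals $\xi\eta-1$ with $\xi,\eta\ge0$, its linearization is nonnegative wherever $g_j\ge0$. So the reversed system $g_j\ge0$ implies $\ell_s\circ\varphi\ge0$ for all $s$ near $a$.

The reversed system of Lemma 2.3 is convex and contains $y(t)$ for every real $t$. Apply automorphisms of the parabola, restrict to sufficiently large boxes, and intersect finitely many of the images with $\{|x_1|\le R,\ x_2\le R^2\}$. This represents $\{x_1^2\le x_2\le R^2\}$ in the required form. The same therefore holds for every convex quadratic constraint on a polytope.

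Now apply the construction of Lemma 4.1 to $N=\partial K$ at each $a\in\partial K$, with $h>0$ inside $K$. The reverse of (4.4), with nonnegative factors and in a large box, has a convex image containing $K$. This image lies in the supporting half-spaces of $K$ at all boundary points near $a$. Finitely many such images intersect in $K$. □

Two limitations should be noted. We have not characterized representability at singular boundary points, or at points of zero Gaussian curvature when $d\ge3$. Also, Theorem 5.1 bounds only the number of multiplicative constraints. The number of linear constraints depends on the covering in Lemma 2.1, and our values of $p$ lie well above the range tested in [9].
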